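\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Optimal Frustration in Repeated Auctions With Buying Rights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well tradable buying rights protect a poor buyer in a repeated market. In each round, indivisible goods are sold in simultaneous sealed-bid first-price auctions. A fixed share $\theta\in(0,1)$ of each price goes to the holder of the corresponding right, who can spend it only in later rounds. Supply may vary, and the other buyers may be far richer and may collude. The \emph{frustration} of a buyer is the fraction of the utility of her entitlement that she fails to obtain over the whole horizon. Suppose that she starts with some money, knows her utility and her rights, and has an entitlement that, counted in rounds, is large compared with the logarithm of the wealth gap. We show that the least frustration she can secure with high probability is asymptotically (i) $\max\{1-\theta,1/2\}$ for utilities that are subadditive within rounds and additive across them, (ii) $1-1/(\lfloor1/\theta\rfloor+1)$ for utilities subadditive over the whole horizon, and (iii) $1-\theta$ for fractionally subadditive utilities. Each value is tight in the worst case over its class. In case (i), equal prices of goods and rights thus give frustration $1/2$, and no other ratio does better. The strategies for (i) and (ii) are necessarily randomized, and we do not claim that they run in polynomial time.
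\end{abstract}

\noindent\textbf{Keywords:} buying rights, rationing, repeated auctions, subadditive utilities, fairness

\section{Introduction}

When a vital resource stays scarce for a long time, a free market delivers it to those who have money. An authority may know a better allocation and still be unable to impose it, because it does not own the resource. Buying rights are a remedy that requires no ownership. The authority issues one right per item, every purchase needs a right, and rights can be sold. A poor buyer then sells some of her rights and uses the proceeds to exercise the others.

Loebl, Jedli\v{c}kov\'a and \v{C}ern\'y \cite{LJC} measure the success of this system by \emph{frustration}, the part of her entitlement that a buyer does not obtain. They prove upper bounds of $1/2$ for myopic buyers with practically unlimited money. One bound concerns what a buyer could potentially afford. The other concerns what she obtains, and needs constant supply, constant claims and an assumption on spending. In their algorithm a right costs as much as the good, so the sale of one right pays for one item.

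This calculation takes prices as given, and a rich opponent need not leave them so. He can bid high when the poor buyer wants to buy and low when she wants to sell. He can also choose which items to contest, so that what she wins is worth little. It is therefore unclear what the rights guarantee. It is also unclear whether $1/2$ is a real limit, or whether more expensive rights would push frustration to zero.

We answer both questions for Markets run as sealed-bid auctions, with no assumption on the behavior of the other buyers.

\subsection{Preliminaries}

We use the terminology of \cite{LJC}. A \emph{Crisis} is a sequence of \emph{Markets} in which \emph{Good}, \emph{Right} and \emph{Money} are traded. An item of Good together with its item of Right is a \emph{Couple}. Money received for Right is available only from the next Market on, as in the Restricted Crisis of \cite{LJC}. Right receives a fixed share $\theta$ of the price of a Couple. Thus $\theta=1/2$ means equal prices, and $\theta=0$ is the free market.

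Our model differs from that of \cite{LJC} in three ways. Couples are sold by sealed bids in place of an ascending auction with price-taking buyers. Items may be heterogeneous. Finally, frustration is measured in utility and over the whole Crisis.

Two numbers describe the position of a buyer. The \emph{wealth gap} $H$ is all the Money that ever enters the Crisis, divided by her initial Money. The \emph{length} $\ell$ is the utility of her whole entitlement, divided by the largest utility of her entitlement in one Market.

\subsection{Main Contributions}

Our main result (\textbf{Theorems \ref{thm.main} and \ref{thm.opt}}) gives the least frustration that a buyer who knows her utility and her Right can secure with high probability when $\ell/\ln(2H)\to\infty$. Each entry is a worst case over the class of utilities.

\begin{center}
\begin{tabular}{lcc}
\toprule
Utility & Optimal frustration & At $\theta=1/2$\\
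\midrule
fractionally subadditive & $1-\theta$ & $1/2$\\
sum of subadditive utilities, one per Market & $\max\{1-\theta,\,1/2\}$ & $1/2$\\
subadditive over the whole Crisis & $1-1/(\lfloor1/\theta\rfloor+1)$ & $2/3$\\
\bottomrule
\end{tabular}
\end{center}

The second row corresponds to the utilities of \cite{LJC}, and it singles out equal prices. Frustration falls linearly as $\theta$ grows to $1/2$, and a larger $\theta$ lowers the sellers' share without improving the guarantee. The strategy for this row does not look at future Markets. The third row allows one subadditive utility over the items of all Markets. Equal prices then give only $2/3$, while every $\theta\in(1/2,1)$ gives $1/2$.

Poverty costs the buyer only $O(\ln H)$ Markets, where the constant depends on $\theta$, the accuracy and the confidence. This order is optimal, and deterministic strategies guarantee nothing in the last two rows (\textbf{Theorem \ref{thm.nec}}). For buyers who only count items and have fixed shares of the income, we also determine the outcome of every approximate equilibrium up to an explicit error (\textbf{Theorem \ref{thm.eq}}).

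The proof of the guarantee has two parts. First we let the buyer borrow, and show that she does well by bidding the \emph{minimum} of several simulated copies of her opponents. Then we remove the borrowing and turn the expected guarantee into one that holds with high probability. For this she scales her bids by her current Money and occasionally bids the \emph{maximum} of two copies of her own strategy.

\section{Related Work}

The iterated market with buying rights was introduced in \cite{JLS}. Sychrovsk\'y, \v{C}ern\'y and Loebl \cite{SCL} treat far-sighted traders with one divisible Good and constant endowments. They exhibit an equilibrium with equal prices in which frustration is asymptotically at most half of that in the free market. Their sellers set prices, whereas ours are passive.

With two buyers and one item per Market, our model is close to the Richman and taxman games of Lazarus et al.\ \cite{LLPSU}, and Lemma \ref{l.rich} is their argument. Avni, Henzinger and \v{Z}ikeli\'c \cite{AHZ} solve mean-payoff taxman games. Bids proportional to the current budget appear in the work of Avni, Jecker and \v{Z}ikeli\'c \cite{AJZ}. Lemma \ref{l.prop}, and with it the first row of the table and Theorem \ref{thm.eq}, adapts these ideas. Our main contribution is the other two rows, which allow many items to be sold at once and utilities that need not be maxima of additive functions.

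Guarantees against arbitrary opponents are also known for repeated markets with artificial currency \cite{GBI}, budgeted sequential auctions \cite{FKKMT} and risk-free bidding \cite{NRV}. Those guarantees deteriorate as the opponents' share of the budget approaches one. Ours come from the Right, and the budgets enter only an additive logarithmic term.

Feldman, Fu, Gravin and Lucier \cite{FFGL} showed that a subadditive bidder wins half of her value by bidding an independent sample of the opposing bids. Lemma \ref{l.copies} extends this idea to $k$ copies and accounts for the income from Right. Independent copies are used in a dynamic setting by Correa and Cristi \cite{CC}, and repeated independent bids by Li and Sun \cite{LS}. The utility with values $0,1,2$ and the set-cover utility in our lower bounds are standard examples; see \cite{Fei,BR}.

\section{Market Model}

Fix a set $B$ of buyers and a share $\theta\in[0,1)$. A \textbf{Crisis} consists of Markets $\tau=1,\dots,T$. Market $\tau$ offers a finite set $G^\tau$ of indivisible items of Good, and these sets are disjoint. The authority partitions $G^\tau$ into sets $R_b^\tau$, $b\in B$, and buyer $b$ holds the Right for the items of $R_b^\tau$. The partition is arbitrary. Her \emph{entitlement} is $R_b=\bigcup_\tau R_b^\tau$.

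Before Market $\tau$, buyer $b$ receives $M_b^\tau\ge0$ units of divisible Money, where $M_b^1>0$. Unspent Money is kept. We write $M^\tau=\sum_bM_b^\tau$ and $M=\sum_\tau M^\tau$.

In the \textbf{Trading}, each buyer submits a nonnegative bid for every Couple of the Market. Her bids may total at most the Money she holds. The highest positive bid wins, with ties broken by a fixed order of the buyers. The winner of item $j$ pays her bid $c_j$. The seller receives $(1-\theta)c_j$, and this Money leaves the system. The holder of the Right receives $\theta c_j$ after the Trading. In particular, a holder who wins her own item pays $(1-\theta)c_j$ net. An item with no positive bid is unsold, and then $c_j=0$. Prices are public.

A strategy may be randomized and may depend on the past. When we say that a strategy of $b$ achieves something \emph{against all opponents}, the other buyers may coordinate, know her utility and strategy, and observe the whole past. They do not see her random choices for the current Market before they bid.

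\begin{definition}[Utility]
The utility $u$ of a buyer is a monotone function on subsets of $\bigcup_\tau G^\tau$ with $u(\emptyset)=0$. It is
\begin{enumerate}
\item \emph{fractionally subadditive} if it is a maximum of additive functions with nonnegative weights;
\item \emph{Market-wise subadditive} if $u(S)=\sum_\tau u^\tau(S\cap G^\tau)$ for monotone subadditive functions $u^\tau$ with $u^\tau(\emptyset)=0$;
\item \emph{subadditive} if $u(S\cup S')\le u(S)+u(S')$ for all $S,S'$.
\end{enumerate}
\end{definition}

The third class contains the first two. For a buyer $b$ with $u(R_b)>0$ we put
\[
\Delta=\max_\tau u(R_b^\tau),\qquad \ell=u(R_b)/\Delta,\qquad H=M/M_b^1 .
\]
We denote by $S_b$ the set of items she wins during the Crisis.

\section{Bidding Algorithm for a Buyer}

Fix a buyer and write $R$ and $R^\tau$ for $R_b$ and $R_b^\tau$. We scale her utility so that $\Delta=1$. She aims at a fraction $\alpha$ of $u(R)$, where $0<\alpha<\theta$. The parameters are
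\[
\epsilon=\theta-\alpha,\quad \rho=\alpha+\frac\epsilon2,\quad C=\frac2\epsilon,\quad \eta=\frac\epsilon4,\quad \lambda=\frac{\epsilon^2}{208}.
\]
Note that $C>2$, $\rho-\alpha=1/C$ and $\theta-\rho=2\eta$.

For $x,y\in\mathbb R_{\ge0}^{R^\tau}$, thought of as her bids and the opposing bids, let $|x|=\sum_jx_j$ and
\[
A(x,y)=\{j:x_j>y_j\},\qquad
g_\rho(x,y)=\rho\sum_{j\notin A(x,y)}y_j-(1-\rho)\sum_{j\in A(x,y)}x_j .
\]
So $g_\rho$ is her net income when Right has share $\rho$. We define $g_\alpha$ and $g_\theta$ in the same way. With the \emph{turnover} $t(x,y)=\sum_j\max\{x_j,y_j\}$, we have
\begin{equation}\label{e.turn}
g_\theta-g_\rho=2\eta\,t,\qquad g_\rho-g_\alpha=t/C,\qquad |g_\rho|,|g_\theta|\le t .
\end{equation}

\medskip\noindent
\textbf{The auxiliary game.} For Market $\tau$, choose a grid $\Gamma=\{0,\gamma,2\gamma,\dots,C\}$ so fine that $2\gamma|R^\tau|\le2^{-\tau}$. Let $F$ be a function on subsets of $R^\tau$. The buyer chooses $x\in\Gamma^{R^\tau}$ with $|x|\le C$, and an opponent simultaneously chooses any $y\in\Gamma^{R^\tau}$. The opponent pays her
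\[
F(A(x,y))+g_\rho(x,y).
\]
This is a finite zero-sum game. By the minimax theorem it has a value $\val_\tau(F)$, and both players have optimal mixed strategies.

For $S\subseteq R^1\cup\dots\cup R^{\tau-1}$, define by backward induction
\[
\Phi_{T+1}(S)=u(S),\qquad \Phi_\tau(S)=\val_\tau\bigl(A\mapsto\Phi_{\tau+1}(S\cup A)\bigr).
\]

\medskip\noindent
\textbf{The algorithm description.} The buyer keeps a \emph{stake} $\sigma^\tau$, starting from $\sigma^1=M_b^1$. Let $S^\tau$ be the set of items she has won before Market $\tau$. In Market $\tau$ she acts as follows.
\begin{enumerate}
\item She draws $x^1$ and $x^2$ independently from an optimal strategy of the game that defines $\Phi_\tau(S^\tau)$.
\item With probability $\eta$ she lets $x$ be the coordinatewise maximum of $x^1$ and $x^2$. Otherwise $x=x^1$.
\item She bids $\lambda\sigma^\tau x_j$ for each $j\in R^\tau$, and zero for all other items.
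\item She obtains $\sigma^{\tau+1}$ by adding her net income from this Trading to $\sigma^\tau$.
\end{enumerate}
Her bids total at most $2\lambda C\sigma^\tau<\sigma^\tau$. By induction the stake is positive and never exceeds her Money. The bids are therefore legal, and $\sigma^{T+1}\le M$.

\subsection{Analysis of the Algorithm}

\begin{theorem}\label{thm.main}
Let $0<\alpha<\theta<1$ and $\epsilon=\theta-\alpha$. Assume one of the following:
\begin{enumerate}
\item $u$ is fractionally subadditive;
\item $u$ is Market-wise subadditive and $\alpha\le1/2$;
\item $u$ is subadditive and $1/\alpha$ is an integer.
\end{enumerate}
Then buyer $b$ has a strategy such that, against all opponents and for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
u(S_b)\ \ge\ \alpha\,u(R_b)-\Delta\Bigl(1+\frac{208}{\epsilon^2}\ln\frac H\delta\Bigr).
\]
The expectation of $u(S_b)$ satisfies the same bound with $\ln H$ in place of $\ln(H/\delta)$.
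\end{theorem}

We prove the theorem in five lemmas. The first four analyze the algorithm above, which is the strategy for cases 2 and 3. The fifth gives a simpler strategy for case 1.

Call a function $F$ on subsets of $R^\tau$ \emph{admissible} if it is monotone and $F(R^\tau)-F(\emptyset)\le1$.

\begin{lemma}\label{l.adm}
If $u$ is subadditive, every function $A\mapsto\Phi_{\tau+1}(S\cup A)$ used above is admissible. Every admissible $F$ satisfies $F(\emptyset)\le\val_\tau(F)\le F(R^\tau)$.
\end{lemma}

\begin{proof}
The function $u$ is monotone, and adding any one set $R^{\tau'}$ to its argument raises it by at most $1$. The operator $\val_\tau$ is monotone and commutes with adding constants. By backward induction each $\Phi_\tau$ therefore has both properties, for all $\tau'<\tau$. This gives the first claim. For the second, the buyer can play $x=0$ and the opponent can play $y=0$.
\end{proof}

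Given $k\ge2$ vectors $y^1,\dots,y^k$, let $y_j^{(1)}\le\dots\le y_j^{(k)}$ be their $j$-th coordinates in sorted order. Put
\[
N_k=\sum_{j\in R^\tau}\Bigl[(k\alpha-1)\,y_j^{(2)}+\alpha\sum_{i=3}^k\bigl(y_j^{(i)}-y_j^{(2)}\bigr)\Bigr].
\]

\begin{lemma}\label{l.copies}
Let $F_1,\dots,F_k$ be admissible, $k\ge2$. Draw $y^1,\dots,y^k$ independently, with $y^i$ from an optimal strategy of the opponent in the game for $F_i$. Let $A^i$ be the set of items $j$ for which $i$ is the first index minimizing $y^i_j$. Then $A^1,\dots,A^k$ partition $R^\tau$, and
\[
\sum_i\val_\tau(F_i)\ \ge\ \E\Bigl[\sum_iF_i(A^i)+N_k\Bigr]-k2^{-\tau}.
\]
\end{lemma}

\begin{proof}
The partition property is clear. Define a vector $z^i$ from the other $k-1$ vectors as follows. Start with $z^i_j=\min_{l\ne i}y^l_j$, and add $\gamma$ if $i$ is smaller than every index $l\ne i$ attaining this minimum. Then $A(z^i,y^i)=A^i$.

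Item $j$ is won in exactly one of the $k$ games, with a bid of at most $y_j^{(2)}+\gamma$. In the other games it is lost to the bids $y_j^{(2)},\dots,y_j^{(k)}$. Hence
\begin{equation}\label{e.income}
\sum_ig_\alpha(z^i,y^i)\ \ge\ \sum_j\Bigl[\alpha\sum_{i=2}^ky_j^{(i)}-(1-\alpha)y_j^{(2)}-\gamma\Bigr]=N_k-\gamma|R^\tau| .
\end{equation}

Let $\hat z^i=z^i$ if $|z^i|\le C$, and $\hat z^i=0$ otherwise. This is a legal move, and it is independent of $y^i$. Its expected payoff against $y^i$ is therefore at most $\val_\tau(F_i)$.

Replacing $z^i$ by $0$ does not decrease $g_\alpha$. It decreases $F_i$ by at most $1$, and it happens only when $|z^i|/C>1$. By \eqref{e.turn} and $t(\hat z^i,y^i)\ge|y^i|$, we get
\[
F_i(A(\hat z^i,y^i))+g_\rho(\hat z^i,y^i)\ \ge\ F_i(A^i)+g_\alpha(z^i,y^i)+\frac{|y^i|-|z^i|}{C}.
\]
With cyclic indices, $|z^i|\le|y^{i+1}|+\gamma|R^\tau|$. Sum over $i$, use \eqref{e.income} and take expectations. The total error is at most $(1+k/C)\gamma|R^\tau|\le k2^{-\tau}$.
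\end{proof}

\begin{lemma}\label{l.value}
In cases 2 and 3 of Theorem \ref{thm.main}, $\Phi_1(\emptyset)\ge\alpha u(R)-1$.
\end{lemma}

\begin{proof}
\emph{Case 3.} Let $k=1/\alpha$. Then $k\ge2$ and $N_k\ge0$. We claim that whenever $S_1\cup\dots\cup S_k=R^1\cup\dots\cup R^{\tau-1}$,
\[
\sum_i\Phi_\tau(S_i)\ \ge\ u(R)-k\sum_{\tau'=\tau}^T2^{-\tau'} .
\]
For $\tau=T+1$ this is subadditivity. For the inductive step, apply Lemma \ref{l.copies} to $F_i(A)=\Phi_{\tau+1}(S_i\cup A)$. For every outcome of the draws, the sets $S_i\cup A^i$ cover $R^1\cup\dots\cup R^\tau$, so the claim for $\tau+1$ applies to them. At $\tau=1$ all $S_i$ are empty, and the claim gives $k\Phi_1(\emptyset)\ge u(R)-k$.

\emph{Case 2.} Here $\Phi_1(\emptyset)=\sum_\tau\val_\tau(u^\tau)$, so it suffices to prove
\begin{equation}\label{e.stage}
\val_\tau(u^\tau)\ge\alpha\,u^\tau(R^\tau)-2^{-\tau}.
\end{equation}
Choose $k\ge3$ with $1/k\le\alpha\le1/(k-1)$, and $\beta\in[0,1]$ with
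\[
\frac\beta{k-1}+\frac{1-\beta}k=\alpha .
\]
Apply Lemma \ref{l.copies} with $n\in\{k-1,k\}$ copies of $u^\tau$, using the same optimal strategy of the opponent throughout. By subadditivity,
\[
\val_\tau(u^\tau)\ \ge\ \frac{u^\tau(R^\tau)}n+\frac{\E N_n}n-2^{-\tau}.
\]
Average these two inequalities with weights $\beta$ and $1-\beta$. Then \eqref{e.stage} follows once we show
\begin{equation}\label{e.mix}
\frac\beta{k-1}\,\E N_{k-1}+\frac{1-\beta}k\,\E N_k\ge0 .
\end{equation}

For $k$ samples, put $Y=\E\sum_jy_j^{(2)}$ and $D=\E\sum_j(y_j^{(3)}-y_j^{(2)})$. We can generate $k-1$ samples by deleting one of the $k$ uniformly at random. The second smallest remaining bid on $j$ is then $y_j^{(3)}$ with probability $2/k$, and $y_j^{(2)}$ otherwise. Thus
\[
\E N_{k-1}\ge\bigl((k-1)\alpha-1\bigr)\Bigl(Y+\frac{2D}k\Bigr),\qquad
\E N_k\ge(k\alpha-1)Y+\alpha(k-2)D .
\]
By the choice of $\beta$, we have $\beta\bigl(\frac1{k-1}-\alpha\bigr)=(1-\beta)\bigl(\alpha-\frac1k\bigr)$. So the terms with $Y$ cancel, and the left side of \eqref{e.mix} is at least
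\[
\frac{(1-\beta)D}k\Bigl[\alpha(k-4)+\frac2k\Bigr].
\]
The bracket is positive for $k\ge4$. For $k=3$ it equals $2/3-\alpha>0$.
\end{proof}

The next lemma passes from the auxiliary game to the real Crisis. The gap $\theta-\rho$ pays for the fluctuations of her Money, and the second draw $x^2$ pays for the fluctuations of her utility.

\begin{lemma}\label{l.super}
Let $u$ be subadditive and let the buyer follow the algorithm. Against all opponents, $X_\tau=e^{-\lambda\Phi_\tau(S^\tau)}/\sigma^\tau$ satisfies $\E X_{\tau+1}\le\E X_\tau$.
\end{lemma}

\begin{proof}
Condition on the past and on the other buyers' bids in Market $\tau$. Her current random choices are independent of these. Let $y_j$ be the largest element of $\Gamma$ such that the bid $\lambda\sigma^\tau y_j$ would not win $j$. It exists because a zero bid never wins. She wins exactly $A(x,y)$, and each item $j\in R^\tau$ that she loses has price at least $\lambda\sigma^\tau y_j$. Hence
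\[
\sigma^{\tau+1}\ge\sigma^\tau\bigl(1+\lambda g_\theta(x,y)\bigr).
\]

Let $\zeta\in\{0,1\}$ indicate that she takes the maximum in step 2. For $i=1,2$ put
\[
h_i=\Phi_{\tau+1}\bigl(S^\tau\cup A(x^i,y)\bigr)-\Phi_\tau(S^\tau),\qquad P_i=\sum_{j\in A(x^i,y)}x^i_j .
\]
By Lemma \ref{l.adm}, $|h_i|\le1$ and $|h_2-h_1|\le1$. Define
\[
h=h_1+\zeta(h_2-h_1)^+,\qquad g=g_\theta(x^1,y)-\zeta P_2 .
\]
By monotonicity, $\Phi_{\tau+1}(S^{\tau+1})-\Phi_\tau(S^\tau)\ge h$. Next,
\[
g_\theta(x,y)=\theta|y|-\sum_{j\in A(x,y)}\bigl((1-\theta)x_j+\theta y_j\bigr).
\]
A term of this sum with $x_j=x^1_j$ also occurs in $g_\theta(x^1,y)$. Any other term has $\zeta=1$ and $j\in A(x^2,y)$, and is at most $x^2_j$. So $g_\theta(x,y)\ge g$. The same formula for $x^1$ gives $\theta|y|-2C\le g\le\theta|y|$, and in particular $\lambda g\ge-1/2$. It now suffices to prove
\begin{equation}\label{e.goal}
\E\,\frac{e^{-\lambda h}}{1+\lambda g}\le1 .
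\end{equation}

If $\theta|y|>2C+2$, then $g\ge2$, and the fraction is at most $e^\lambda/(1+2\lambda)\le1$. We may thus assume $|g|\le2C+2\le3C$. Let
\[
s=\E\bigl[h_1+g_\rho(x^1,y)\bigr],\qquad \bar t=\E\,t(x^1,y),\qquad r=\E(h_2-h_1)^+,
\]
and let $L=s+\bar t+r$. Since $x^1$ is drawn from an optimal strategy, $s\ge0$. By \eqref{e.turn} and $\E P_2\le\bar t$,
\begin{equation}\label{e.first}
\E(h+g)\ \ge\ s+2\eta\bar t+\eta r-\eta\bar t\ \ge\ \eta L .
\end{equation}

The variables $h_1$ and $h_2$ are independent and identically distributed. Therefore $\operatorname{Var}h_1=\E\bigl((h_2-h_1)^+\bigr)^2\le r$. Also $(\E h_1)^2\le|\E h_1|\le s+\bar t$ by \eqref{e.turn}. Since $h$ always equals $h_1$ or $h_2$,
\begin{equation}\label{e.second}
\E h^2\le2\,\E h_1^2\le2L,\qquad \E g^2\le3C\,\E|g|\le6C\bar t\le6CL .
\end{equation}

We use $e^z\le1+z+z^2$ for $|z|\le1$, and $(1+z)^{-2}\le1-2z+8z^2$ for $z\ge-1/2$. They give
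\[
\frac{e^{-\lambda h}}{1+\lambda g}\le\frac12e^{-2\lambda h}+\frac12(1+\lambda g)^{-2}\le1-\lambda(h+g)+2\lambda^2h^2+4\lambda^2g^2 .
\]
By \eqref{e.first} and \eqref{e.second}, the expectation is at most $1-\lambda L\bigl(\eta-(4+24C)\lambda\bigr)$. Finally, $(4+24C)\lambda\le26C\lambda=\eta$, which proves \eqref{e.goal}.
\end{proof}

The last lemma also counts the buyer's share of the income, which we need in Theorem \ref{thm.eq}. It does not use the scaling $\Delta=1$.

\begin{lemma}\label{l.prop}
Let $\theta\in[0,1)$ and $0<\mu\le1/2$. Let $a\ge0$ satisfy $M_b^\tau\ge aM^\tau$ for all $\tau$, with $\sigma^1:=M_b^1-aM^1>0$. Let $d$ be additive with weights $d_j\ge0$, and let $d(G^\tau)\le V$ for all $\tau$, where $V>0$. Put $\pi_j=\theta\,\mathbf1[j\in R_b]+(1-\theta)a$. Then $b$ has a deterministic strategy that, against all opponents, ensures
\[
d(S_b)\ \ge\ (1-2\mu)\sum_j\pi_jd_j-\frac V\mu\ln\frac M{\sigma^1}.
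\]
\end{lemma}

\begin{proof}
She bids $\mu\sigma^\tau d_j/V$ for each $j\in G^\tau$. If she wins the set $A$, she puts
\[
\sigma^{\tau+1}=\sigma^\tau+\sum_{j\in G^\tau}\bigl(\pi_j-\mathbf1[j\in A]\bigr)c_j .
\]
Let $W$ be her Money and $Z$ the Money of all buyers together. A Trading changes $W-aZ$ by exactly this sum, and endowments do not decrease $W-aZ$. So $\sigma^\tau\le W\le M$ throughout.

The price $c_j$ equals her bid if she wins $j$, and is at least her bid otherwise. Hence $\sigma^{\tau+1}\ge\sigma^\tau(1+z)$, where
\[
z=\frac\mu V\Bigl(\sum_{j\in G^\tau}\pi_jd_j-d(A)\Bigr)\in[-\mu,\mu].
\]
The stake thus stays positive and the bids are legal. Moreover,
\[
\ln(1+z)\ge z-\mu|z|\ge\frac\mu V\Bigl((1-\mu)\sum_{j\in G^\tau}\pi_jd_j-(1+\mu)d(A)\Bigr).
\]
Sum over $\tau$, and use $\sigma^{T+1}\le M$ and $(1-\mu)/(1+\mu)\ge1-2\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
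In cases 2 and 3, Lemma \ref{l.super} and $\sigma^{T+1}\le M$ give
\[
\E\,e^{-\lambda u(S_b)}\le H\,e^{-\lambda\Phi_1(\emptyset)} .
\]
By Markov's inequality, $u(S_b)\ge\Phi_1(\emptyset)-\lambda^{-1}\ln(H/\delta)$ with probability at least $1-\delta$. By Jensen's inequality, $\E u(S_b)\ge\Phi_1(\emptyset)-\lambda^{-1}\ln H$. Lemma \ref{l.value} completes these two cases.

In case 1, take an additive $d\le u$ supported on $R$ with $d(R)=u(R)$. Apply Lemma \ref{l.prop} with $a=0$, $V=\Delta$ and $\mu=\epsilon/2$. Since $(1-\epsilon)\theta\ge\alpha$, it gives $u(S_b)\ge\alpha u(R)-(2\Delta/\epsilon)\ln H$ with certainty.
\end{proof}

\begin{remark}
In case 2, the game played in Market $\tau$ is the game for $u^\tau$ up to an additive constant. The buyer then needs to know only the current Market, her stake and $\Delta$. In case 3 she needs her utility and her future Right. In both cases the algorithm is finite, but it solves games of exponential size.
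\end{remark}

\section{Effect of the Price Share on the Frustration of Buyers}

\subsection{Frustration}

\begin{definition}
The \emph{frustration} of buyer $b$ in a Crisis is
\[
f_b=\max\Bigl\{0,\ 1-\frac{u(S_b)}{u(R_b)}\Bigr\}.
\]
Fix $\theta\in(0,1)$ and a class of utilities. A number $f\in[0,1]$ is \emph{attainable} if for every $\omega\in(0,1)$ there is $K$ with the following property. In every Crisis, every buyer with a utility from the class and $\ell\ge K\ln(2H)$ has a strategy that, against all opponents, gives $f_b\le f+\omega$ with probability at least $1-\omega$. The \emph{optimal frustration} is the least attainable number.
\end{definition}

\begin{theorem}\label{thm.opt}
For every $\theta\in(0,1)$, the optimal frustration is
\begin{enumerate}
\item $1-\theta$ for fractionally subadditive utilities;
\item $\max\{1-\theta,1/2\}$ for Market-wise subadditive utilities;
\item $1-1/(\lfloor1/\theta\rfloor+1)$ for subadditive utilities.
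\end{enumerate}
\end{theorem}

All our lower bounds use two buyers and work for either order of tie-breaking. Buyer $b$ holds all the Right and starts with one unit of Money. The other buyer, called the opponent, starts with the amount specified. There are no later endowments. The following lemma is the classical argument for Richman games \cite{LLPSU}.

\begin{lemma}\label{l.rich}
Let each of $T$ Markets offer one item, let $m\ge0$, and let $Q_0=\Pr[\operatorname{Bin}(T,\theta)\le m]$. An opponent with Money $2T/Q_0$ can ensure $|S_b|\le m$.
\end{lemma}

\begin{proof}
Before a Market, let $Q$ be the probability that $b$ would end with at most $m$ items if she received each remaining item independently with probability $\theta$. Let $Q'\le Q''$ be its next values if she wins and loses the current item, respectively. Then $Q=\theta Q'+(1-\theta)Q''$.

The opponent bids $\kappa(Q''-Q')$, where $\kappa=2/Q_0$. He can afford this in every Market. If $b$ wins, her Money $W$ falls by at least $(1-\theta)\kappa(Q''-Q')=\kappa(Q-Q')$. If she loses, it rises by $\theta\kappa(Q''-Q')=\kappa(Q''-Q)$. So $\kappa Q-W$ never falls below its initial value $1$. As $W\ge0$, we have $Q>0$ at the end, which means $|S_b|\le m$.
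\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.opt}]
The three values are attainable by Theorem \ref{thm.main}. In case 1, and in case 2 with $\theta\le1/2$, take $\alpha$ close to $\theta$. In case 2 with $\theta>1/2$, take $\alpha=1/2$. In case 3, take $\alpha=1/(\lfloor1/\theta\rfloor+1)$, which is smaller than $\theta$.

For the converse, an attainable $f$ forces $\E u(S_b)\ge(1-f-o(1))\,u(R_b)$ along every sequence of Crises with $\ell/\ln(2H)\to\infty$. We give three such sequences.

\emph{The bound $1-\theta$.} Take one item per Market and $u(S)=|S|$. This utility belongs to all three classes. Apply Lemma \ref{l.rich} with $m=\theta T$. By the central limit theorem, $Q_0\to1/2$ as $T\to\infty$. So $H=O(T)$ and $\ell=T$, while $u(S_b)\le\theta u(R_b)$.

\emph{The bound $1/2$ in case 2.} Let each of $T\ge2$ Markets offer $T$ items. Let $u^\tau$ be $0$ on the empty set, $2$ on $G^\tau$, and $1$ on all other sets. The opponent has Money $T$. In each Market he bids $1$ for a single item chosen uniformly at random. Thus $H=T+1$ and $\ell=T$.

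Let $n_\tau$ be the number of items for which $b$ bids at least $1$ in Market $\tau$. Given her bids, she wins all of $G^\tau$ with probability at most $n_\tau/T$. Her net payment for the items she wins is at least $(1-\theta)(n_\tau-1)$, and she receives at most $\theta$ from the opponent. Her Money stays nonnegative, so $(1-\theta)\sum_\tau n_\tau\le T+1$. Hence
\[
\E u(S_b)\le T+\frac{T+1}{(1-\theta)T}=\Bigl(\frac12+o(1)\Bigr)u(R_b).
\]

\emph{The bound in case 3.} Let $k=\lfloor1/\theta\rfloor+1$, so that $(k-1)\theta\le1$. For a large integer $n$, put $m=n^3$ and $T=(k-1)m+n$. Take one item per Market and
\[
u(S)=\min_{i\in\{0,1,2,\dots\}}\bigl[\,in+(|S|-im)^+\bigr].
\]
This is the least cost of covering $S$ when a block of up to $m$ items costs $n$ and a single item costs $1$. It is therefore monotone and subadditive, and $\Delta=1$.

For $|S|=T$, the bracket is at least $kn$ for every $i$, with equality at $i=k-1$. So $\ell=u(R_b)=kn$. On the other hand, $u(S)\le n$ whenever $|S|\le m$. We have $\theta T\le m+n$ and $n=o(\sqrt T)$, so $Q_0\ge1/2-o(1)$ by the central limit theorem. By Lemma \ref{l.rich}, the opponent can ensure $u(S_b)\le u(R_b)/k$ with $H=O(n^3)$.
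\end{proof}

Neither the logarithmic term nor the randomization in Theorem \ref{thm.main} can be removed.

\begin{theorem}\label{thm.nec}
Let $\theta\in(0,1)$.
\begin{enumerate}
\item For every $\ell\in\mathbb N$ there is a Crisis with an additive utility of length $\ell$ and $\ln H=O_\theta(\ell)$ in which the opponent can ensure $f_b=1$.
\item For Market-wise subadditive utilities, no $f<1$ is attainable by deterministic strategies.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, apply Lemma \ref{l.rich} with $u(S)=|S|$, $T=\ell$ and $m=0$. Then $H=1+2\ell(1-\theta)^{-\ell}$.

For the second, fix a prime $P\ge1/(1-\theta)$ and an integer $n\ge2$. The items of each Market are the nonzero vectors of $\mathbb F_P^n$. Let $u^\tau(A)$ be the least number of linear functionals such that every vector of $A$ lies outside the kernel of one of them. This function is monotone and subadditive. Fewer than $n$ functionals have a common nonzero kernel vector, so $u^\tau(G^\tau)=n$.

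The opponent can predict the bids $x$ of a deterministic buyer. Each item lies in the kernel of at most a $1/P$ fraction of the nonzero functionals. So there is a kernel $J$ on which her bids total $x(J)\le|x|/P$. The opponent outbids her on all items of $J$, spending $x(J)+1$, and bids for nothing else. Her utility in this Market is at most $1$, and her net income is
\[
\theta\bigl(x(J)+1\bigr)-(1-\theta)\bigl(|x|-x(J)\bigr)=x(J)-(1-\theta)|x|+\theta\le1 .
\]
She therefore holds at most $\tau$ before Market $\tau$, and Money $T(T+1)$ suffices for the opponent. Thus $H=O(T^2)$, $\ell=T$ and $f_b\ge1-1/n$. Let $T\to\infty$, and then take $n$ large.
\end{proof}

\subsection{Equilibria}

A \emph{$\xi$-equilibrium} is a profile of strategies for the whole Crisis in which no buyer can raise her expected utility by more than $\xi$. The strategy of Theorem \ref{thm.main} is always available as a deviation. So in every $\xi$-equilibrium, a buyer whose payoff is $u(S_b)$ obtains the expected utility guaranteed there, less $\xi$. When buyers only count items, the guarantees of Lemma \ref{l.prop} add up to almost the whole supply, and they determine the outcome.

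\begin{theorem}\label{thm.eq}
Let $\theta\in[0,1)$. Assume that every buyer has payoff $|S_b|$, and that $M_b^\tau=w_bM^\tau$ for all $\tau$, with fixed shares $w_b>0$. Let the Crisis offer $N$ items, at most $V$ per Market, and let $\bar H=M/\min_bM_b^1$. For $0<\mu\le1/3$ put
\[
\xi_0=3\mu N+\frac{|B|\,V}\mu\ln\frac{\bar H}\mu .
\]
Then a $\xi_0$-equilibrium exists, and in every $\xi$-equilibrium every buyer satisfies
\[
\Bigl|\,\E|S_b|-\theta|R_b|-(1-\theta)w_bN\,\Bigr|\le\xi_0+|B|\,\xi .
\]
\end{theorem}

\begin{proof}
Let $N_b=\theta|R_b|+(1-\theta)w_bN$, so that $\sum_bN_b=N$. Apply Lemma \ref{l.prop} with $d_j=1$ and $a=(1-\mu)w_b$. Then $\sigma^1=\mu M_b^1$, and buyer $b$ can ensure $|S_b|\ge N_b-e_b$, where
\[
e_b=3\mu N_b+\frac V\mu\ln\frac{\bar H}\mu,\qquad \sum_be_b=\xi_0 .
\]
In a $\xi$-equilibrium, every buyer thus has $\E|S_b|\ge N_b-e_b-\xi$. The upper bound for $b$ follows by subtracting the other buyers' lower bounds from $N$.

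If all buyers use these strategies, a deviating buyer $b$ gets at most $N_b+\xi_0-e_b$ items. She gains at most $\xi_0$, so the profile is a $\xi_0$-equilibrium.
\end{proof}

If $|B|\,V\ln(2\bar H)=o(N)$, we can choose $\mu$ so that $\xi_0=o(N)$. In every equilibrium with $|B|\,\xi=o(N)$, the expected shortfall of buyer $b$ is then
\[
|R_b|-\E|S_b|=(1-\theta)\bigl(|R_b|-w_bN\bigr)+o(N).
\]
Up to $o(N)$, this is $1-\theta$ times her shortfall in the free market. In our auction, the halving that \cite{SCL} obtains for one equilibrium with equal prices therefore holds in all such equilibria, even when supply and Right vary.

\section{Conclusion}

We determined the frustration that buying rights let a poor buyer secure against arbitrary opponents in a long sequence of simultaneous first-price auctions. For utilities that are subadditive within Markets and additive across them, the answer is $\max\{1-\theta,1/2\}$. The value $1/2$ found in \cite{LJC} for myopic buyers is thus the best possible in this model, and $\theta=1/2$ is the smallest share that reaches it. For utilities subadditive over the whole Crisis, reaching $1/2$ requires Right to cost strictly more than Good.

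The results assume passive sellers and a platform that enforces the share $\theta$. Strategic sellers and other auction formats remain open. So does the question of whether the guarantees for subadditive utilities can be achieved by efficient strategies.

\begin{thebibliography}{99}

\bibitem{AHZ} G. Avni, T. A. Henzinger, \DJ. \v{Z}ikeli\'c. Bidding mechanisms in graph games. arXiv:1905.03835, 2019.

\bibitem{AJZ} G. Avni, I. Jecker, \DJ. \v{Z}ikeli\'c. Infinite-duration all-pay bidding games. arXiv:2005.06636, 2020.

\bibitem{BR} K. Bhawalkar, T. Roughgarden. Welfare guarantees for combinatorial auctions with item bidding. \emph{SODA}, 2011.

\bibitem{CC} J. Correa, A. Cristi. A constant factor prophet inequality for online combinatorial auctions. \emph{STOC}, 2023.

\bibitem{Fei} U. Feige. On maximizing welfare when utility functions are subadditive. \emph{SIAM Journal on Computing} 39, 2009.

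\bibitem{FFGL} M. Feldman, H. Fu, N. Gravin, B. Lucier. Simultaneous auctions are (almost) efficient. \emph{STOC}, 2013.

\bibitem{FKKMT} G. Fikioris, R. Kleinberg, Y. Kolumbus, Y. Mansour, \'E. Tardos. Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916, 2026.

\bibitem{GBI} A. Gorokh, S. Banerjee, K. Iyer. The remarkable robustness of the repeated Fisher market. \emph{EC}, 2021.

\bibitem{JLS} A. Jedli\v{c}kov\'a, M. Loebl, D. Sychrovsk\'y. Critical distribution system. arXiv:2207.00898, 2022.

\bibitem{LLPSU} A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist, D. H. Ullman. Combinatorial games under auction play. \emph{Games and Economic Behavior} 27, 1999.

\bibitem{LS} B. Li, A. Sun. Toward constant-factor maximin share guarantees for subadditive valuations. arXiv:2611.05073, 2026.

\bibitem{LJC} M. Loebl, A. Jedli\v{c}kov\'a, J. \v{C}ern\'y. Market equilibria with buying rights. arXiv:2510.26891, 2025.

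\bibitem{NRV} V. V. Narayan, G. Rayaprolu, A. Vetta. Risk-free bidding in complement-free combinatorial auctions. arXiv:2111.14654, 2021.

\bibitem{SCL} D. Sychrovsk\'y, J. \v{C}ern\'y, M. Loebl. Distribution through repeated market with buying rights. arXiv:2505.17271, 2025.

\end{thebibliography}

\end{document}
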